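# A greedy algorithm for maximum weighted independent sets with a guarantee in degrees and local triangle counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai, Togasaki and Yamazaki gave greedy algorithms that find an independent set of weight at least $\sum_v W(v)/(d(v)+1)$. We show that, in every weighted graph, each term of this sum can be multiplied by a factor $h(m(v))\ge 1$. Here $1/m(v)$ is the density of the closed neighborhood of $v$, and $h(m)=\ln m-O(\ln\ln m)$. The gain is asymptotic: $h(m)$ exceeds 1 only above a large absolute constant. The growth of $h$ is optimal up to a factor $2+o(1)$. The bound is attained by a deterministic algorithm using polynomially many operations on real numbers.

## 1 Introduction

The Maximum Weighted Independent Set problem (MWIS) asks for a heaviest set of pairwise nonadjacent vertices. Even with unit weights it is hard to approximate within $n^{1-\epsilon}$ [8]. It is therefore natural to ask how much weight an efficient algorithm can guarantee in terms of local data such as degrees.

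For unit weights, Caro [5] and Wei [16] proved the guarantee $\sum_v 1/(d(v)+1)$. Sakai, Togasaki and Yamazaki [14] extended it to MWIS: their greedy algorithms *GWMIN* and *GWMAX* attain $\sum_v W(v)/(d(v)+1)$. Cliques show that no larger function of the degree works in all graphs. A logarithmic factor can be gained if the whole graph is triangle-free [12], has uniformly sparse neighborhoods [6, 9], or excludes a fixed clique [7].

This paper obtains a logarithmic gain vertex by vertex, with no hypothesis on the graph. Let $t(v)$ be the number of triangles containing $v$, and put

$$m(v)=\frac{(d(v)+1)^2}{2t(v)+3d(v)+1},\qquad h(m)=\max\{1,\ \ln m-14\ln(1+\ln m)\}.$$

We give a greedy algorithm whose output has weight at least

$$\sum_{v\in V}\frac{W(v)}{d(v)+1}\,h(m(v)).\tag{1}$$

Every vertex keeps its full term from [14], and a vertex with large $m(v)$ gains a factor $(1-o(1))\ln m(v)$, however dense or irregular the rest of the graph is. The lower order terms are not optimized, and $h(m)=1$ for $m\le e^{56}$.

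Section 2 fixes notation. Section 3 recalls the known results, presents the algorithm and proves (1). It also strengthens the second bound of [14]. Section 4 shows that the leading constant 1 in $h$ cannot be raised above 2, and that raising it at all would improve Shearer's bound on the Ramsey number $R(3,k)$.

## 2 Definitions

Throughout, $G=(V,E,W)$ is a finite simple graph on $n\ge1$ vertices with nonnegative vertex weights $W$. For a function $f$ on vertices, $f(S)=\sum_{v\in S}f(v)$. The largest weight of an independent set is $\alpha(G)$. We write $N(v)$ for the neighborhood of $v$, $N^+(v)=N(v)\cup\{v\}$, $d(v)=|N(v)|$ and $D_v=d(v)+1$. The indicator of a statement $P$ is $[P]$, and $y^+=\max\{y,0\}$.

Let $c(u,v)=|N^+(u)\cap N^+(v)|$ and

$$Q_v=\sum_{u\in N^+(v)}c(u,v)=2t(v)+3d(v)+1.$$

Then $m(v)=D_v^2/Q_v$, so $1/m(v)$ is the probability that two independent uniform vertices of $N^+(v)$ are equal or adjacent. We have $1\le m(v)\le D_v$.

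The function $L-14\ln(1+L)$ is convex, zero at $L=0$ and negative at $L=56$. Hence $h$ is nondecreasing and equals 1 on $[1,e^{56}]$.

In running times, arithmetic operations, comparisons, logarithms and exponentials of real numbers have unit cost.

## 3 A greedy algorithm and a local extension of the weighted Turán bound

### 3.1 Known results and the new bound

Our starting point is the following theorem.

**Theorem 3.1** ([14]) *For every weighted graph, greedy algorithms find independent sets of weight at least $\sum_v W(v)/(d(v)+1)$ and, for positive weights, at least $\sum_v W(v)^2/W(N^+(v))$.*

By linear programming duality, $\alpha(G)\ge\sum_v W(v)f(v)$ holds for all $W$ exactly when some random independent set contains each $v$ with probability at least $f(v)$. Kelly and Postle [11] developed this view. They showed that $f(v)=1/(d(v)+1/2)$ is attainable if $f(K)\le1$ for every clique $K$. Martinsson and Steiner proved the following local form of Shearer's theorem [15].

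**Theorem 3.2** ([12]) *Every triangle-free graph has a random independent set containing each $v$ with probability at least $(1-o(1))\ln d(v)/d(v)$, as $d(v)\to\infty$.*

Two further results are closest to ours.

- Davies [6] extended Theorem 3.2 to graphs in which every neighborhood has *maximum* average degree at most a common bound $k$. He remarks that his method could be adapted to a bound that is not fixed in advance.
- Hurley and Pirot [9], sharpening [2], assume only that every neighborhood has *average* degree at most $k$. They bound the list chromatic number by $(1+o(1))\Delta/\ln(\Delta/(k+1))$ as $\Delta/(k+1)\to\infty$. The resulting bound on $\alpha(G)$ is in terms of the maximum degree $\Delta$.

Local bounds are also known for fractionally $q$-colorable neighborhoods [6] and for $K_q$-free graphs [7]. These allow many triangles and are incomparable with our result, which is the following.

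**Theorem 3.3** *Let $G$ be any weighted graph.*

*(a) A deterministic algorithm finds an independent set of weight at least (1), using polynomially many operations on real numbers.*

*(b) There is a random independent set $I$, whose distribution does not depend on $W$, such that $\Pr[v\in I]\ge h(m(v))/(d(v)+1)$ for every $v$.*

If $G[N(v)]$ has average degree $k_v$, then $m(v)\ge D_v/(k_v+3)$. So (b) contains Theorem 3.2 and Davies's extension for fixed $k$, in their asymptotic form for ordinary degrees. It needs only the average degree in each neighborhood, lets that quantity vary arbitrarily, and has the same leading constant as [9]. For small $m(v)$, the explicit bounds of [6, 11, 12] can be stronger where they apply.

The proof uses several known ideas. Destroying triangles by sampling goes back to Ajtai, Komlós and Szemerédi [1]. Raising a vertex's selection probability to offset its risk of removal appears in Johansson's work [10], and our update is a version of the one in [12] and [6]. Our treatment of dense neighborhoods modifies the random order proof of the Caro–Wei bound [3]. We derandomize with pessimistic estimators [13]. The additions here are the rule for setting edges aside, the way conflicts on those edges are charged, and an acceptance rule under which vertices with dense neighborhoods lose nothing.

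### 3.2 An extension of *WMIN*

Like the framework *WMIN* of [14], our algorithm repeatedly selects a vertex and discards neighbors of it. It also maintains selection probabilities, and it postpones conflicts on certain edges to the end.

**Parameters.** Put $L_v=\ln m(v)$. Call $v$ *sparse* if $L_v\ge56$ and *dense* otherwise. For sparse $v$ let

$$b_v=D_vL_v^8e^{-L_v},\qquad \ell_v=L_v-12\ln L_v,\qquad \kappa_v=\frac{D_v}{L_v^3},\qquad T_v=\frac{L_v^2}{D_v}.$$

Since $D_v\ge e^{L_v}$ and $L_v\ge56$, these satisfy

$$b_v\ge1,\qquad \ell_v\ge7,\qquad b_ve^{\ell_v}=\kappa_v/L_v,\qquad \kappa_vT_v=1/L_v,\qquad T_v\le1.\tag{2}$$

For dense $v$ let $b_v=1$, $\kappa_v=0$ and $T_v=2/D_v$. Finally, let $\eta=1/(2n^4)$ and $\rho_v=1-\eta\kappa_v$.

**Edges.** Fix a linear order $\prec$ in which the sparse vertices come first, in nondecreasing order of $b_v$. An edge $uv$ with $u\prec v$ and $u$ sparse is

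- *heavy* if $c(u,v)>\kappa_u/2$;
- *cheap* if $D_v\le D_u/L_u^4$.

Its *loser* is $v$ if it is cheap, and $u$ otherwise. A heavy edge is not cheap, because $D_v\ge c(u,v)$.

A *sample* is a set $R\subseteq V$ containing all dense vertices. An edge $uv$ of $G[R]$ with $u\prec v$ and $u$ sparse is *marked* if it is heavy, or if $u$ and $v$ have a sparse common neighbor $w\in R$ with $w\succ u$. We call such a $w$ a *witness*. All other edges are unmarked. For $v\in R$ put

$$\Gamma(v)=\{v\}\cup\{u\in N(v)\cap R:\ u\text{ is dense or }uv\text{ is unmarked}\}.$$

**Moves.** Each $v\in R$ is *open* or *closed* and has a number $p(v)$. A sparse $v\in R$ also has a budget $\lambda(v)$. Define

$$a(v)=p(\Gamma(v)),\qquad x(v)=\frac{a(v)}{\eta D_v}\quad(v\text{ dense}),\qquad \sigma(v)=p(\Gamma(v)-\{v\})+\frac{2\eta D_v}{L_v}\quad(v\text{ sparse}).$$

A *random move* picks a pivot $z$. It equals $w\in R$ with probability $p(w)$, and equals a dummy symbol $*$ with the remaining probability. A sparse pivot is *accepted*. An open dense pivot is accepted with probability $x(z)(2-x(z))^+$, which is at most 1. No other pivot is accepted. A *move* is an outcome of this experiment that has positive probability.

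```
Algorithm TMIN
  INPUT  : A weighted graph G
  OUTPUT : An independent set in G

  begin
    Choose a sample R;  J := ∅;
    open every v ∈ R and set p(v) := η b_v;
    λ(v) := ℓ_v for every sparse v ∈ R;
    while some vertex is open do
        compute a, x and σ from p;
        Choose a move, with pivot z;
        if z is accepted then J := J ∪ {z};
        close every v with z ∈ Γ(v);
        for each open sparse v do
            p(v) := ρ_v p(v) / (1 − a(v));
            λ(v) := λ(v) − σ(v);
            if λ(v) ≤ 0 then close v;
        od
        p(v) := 0 for every closed sparse v;
    od
    I := J − {losers of marked edges with both ends in J};
    Output I;
  end.
```

A dense vertex always has $p(v)=\eta$, and it may be a pivot even after it is closed. Only open vertices enter $J$, and choosing either end of an unmarked edge closes both ends. Hence every edge inside $J$ is marked, and $I$ is independent.

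We number the iterations $i=0,1,\dots$. A subscript $i$ denotes a value at the start of iteration $i$. For sparse $v$ let $r_i(v)=T_v/\eta-2i$. The first lemma shows in particular that random moves are well defined.

**Lemma 3.4** *At the start of iteration $i$, every open sparse $v$ satisfies $p_i(v)\le\eta\kappa_v/L_v$ and $r_i(v)\ge2$. Moreover $p_i(R)\le\eta n^2\le1/2$.*

*Proof.* We show by induction that $p_i(v)\le\eta b_ve^{\ell_v-\lambda_i(v)}$ for every open sparse $v$. Since $\lambda_i(v)>0$, this gives $p_i(v)\le\eta\kappa_v/L_v\le\eta n$ by (2), and hence the bound on $p_i(R)$.

The case $i=0$ is clear. Suppose the claim holds at $i$, and let $a=a_i(v)$. Then $a\le1/2$ and $a^2\le\eta^2n^4\le\eta$, so $1/(1-a)\le e^{a+a^2}\le e^{a+\eta}$. Therefore

$$\frac{\rho_v}{1-a}\le\exp\bigl(-\eta\kappa_v+p_i(v)+p_i(\Gamma(v)-\{v\})+\eta\bigr)\le e^{\sigma_i(v)}.$$

This completes the induction.

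Each iteration after which $v$ is still open lowers $\lambda(v)$ by at least $2\eta D_v/L_v$. So an open $v$ has $2i<\ell_vL_v/(\eta D_v)$, and $r_i(v)>L_v(L_v-\ell_v)/(\eta D_v)\ge2$. □

In Lemmas 3.5 and 3.6, the sample and the state at the start of iteration $i$ are fixed. Probabilities and expectations refer to one random move.

**Lemma 3.5** *Let $uv$ be an edge of $G[R]$ with a sparse end. Suppose that it is unmarked, or that it has two sparse ends and is not heavy. Then*

$$\rho_u\rho_v\Pr[z\notin\Gamma(u)\cup\Gamma(v)]\le(1-a_i(u))(1-a_i(v)).\tag{3}$$

*Consequently, for all $v\in R$ and $u\in\Gamma(v)-\{v\}$,*

$$\mathbf E[\,p_{i+1}(u)\mid z\notin\Gamma(v)\,]\le p_i(u)/\rho_v.\tag{4}$$

*Proof.* For (3) we may assume $u\prec v$, so $u$ is sparse. Suppose that $\Gamma(u)\cap\Gamma(v)$ contains a sparse $w\ne u,v$. Then $uw$ and $vw$ are unmarked edges. If $w\prec u$, then $u$ is a witness for $wv$, a contradiction. If $w\succ u$, then $w$ is a witness for $uv$, so $v$ is sparse by hypothesis. But then $v$ is a witness for $uw$, again a contradiction.

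So the only possible sparse vertices of $\Gamma(u)\cap\Gamma(v)$ are $u$ and $v$. This set has at most $c(u,v)\le\kappa_u/2$ dense vertices. By Lemma 3.4,

$$g:=p_i(\Gamma(u)\cap\Gamma(v))\le\eta\max\{\kappa_u,\kappa_v\},$$

so $1-g\ge\rho_u\rho_v$. With $a=a_i(u)$ and $a'=a_i(v)$, the probability in (3) is $1-a-a'+g$. Now (3) follows from

$$(1-a)(1-a')-(1-g)(1-a-a'+g)=(a-g)(a'-g)\ge0.$$

Inequality (4) is trivial for dense $u$. For sparse $u$ the edge $uv$ is unmarked, and

$$p_{i+1}(u)\le[z\notin\Gamma(u)]\,\frac{\rho_up_i(u)}{1-a_i(u)}.\tag{5}$$

Taking the conditional expectation and applying (3) gives (4). □

### 3.3 A potential function

For $v\in R$ we define a lower estimate $A_i(v)$ and an upper estimate $B_i(v)$ of its chance of entering $J$.

| state of $v$ | $A_i(v)$ | $B_i(v)$ |
|---|---|---|
| closed | $[v\in J_i]$ | $[v\in J_i]$ |
| open and sparse | $\rho_v^{\,r_i(v)}\,p_i(v)\lambda_i(v)/\sigma_i(v)$ | $r_i(v)\,p_i(v)$ |
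| open and dense | $(2-x_i(v))/D_v$ | $2/D_v$ |

For a marked edge $e=uv$ with $u\prec v$, we estimate the chance of a conflict by

$$C_i(e)=\begin{cases}B_i(u)B_i(v)&\text{if $v$ is sparse and $e$ is not heavy},\\ B_i(u)&\text{if $v$ is sparse and $e$ is heavy},\\ 2B_i(u)/D_v&\text{if $v$ is dense and }u\notin J_i,\\ B_i(v)&\text{if $v$ is dense and }u\in J_i.\end{cases}$$

Put $\Psi_i(v)=0$ for $v\notin R$, and otherwise

$$\Psi_i(v)=A_i(v)-\sum_{e\text{ marked, with loser }v}C_i(e).$$

When all vertices are closed, $C_i(uv)\ge[u,v\in J]$. Hence

$$\Psi_i(v)\le[v\in I]\quad\text{at termination.}\tag{6}$$

**Lemma 3.6** *For every $v$, $\ \mathbf E\,\Psi_{i+1}(v)\ge\Psi_i(v)$.*

*Proof.* We show that, in expectation, $A$ does not decrease and $B$ and $C$ do not increase. The values $A(v)$ and $B(v)$ of a closed vertex never change, so for these we consider an open $v$. We omit $i$ and $v$ from the notation where possible.

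*Sparse vertices.* By (4) and Jensen's inequality,

$$\mathbf E[\,1/\sigma_{i+1}(v)\mid z\notin\Gamma(v)\,]\ge\rho/\sigma.$$

The vertex enters $J$ with probability $p$, and the pivot avoids $\Gamma(v)$ with probability $1-a$. Thus

$$\mathbf E\,A_{i+1}(v)\ge p+(1-a)\,\rho^{r-2}\,\frac{\rho p}{1-a}\,(\lambda-\sigma)^+\,\frac{\rho}{\sigma}\ge p+\rho^rp\Bigl(\frac\lambda\sigma-1\Bigr)\ge A_i(v).$$

By (5), $\mathbf E\,B_{i+1}(v)\le p+(r-2)p\le B_i(v)$.

*Dense vertices.* The vertex enters $J$ with probability $\eta x(2-x)^+=a(2-x)^+/D$. Since $\rho_v=1$, (4) gives $\mathbf E[x_{i+1}(v)\mid z\notin\Gamma(v)]\le x$. Thus

$$\mathbf E\,A_{i+1}(v)\ge\frac{a(2-x)^+}{D}+\frac{(1-a)(2-x)}{D}\ge A_i(v).$$

Likewise $\mathbf E\,B_{i+1}(v)\le2a/D+2(1-a)/D=B_i(v)$.

*Marked edges $e=uv$ with two sparse ends.* If $e$ is heavy or one end is closed, the claim follows from the claim for $B$. Otherwise put $r=r_i(u)$ and $r'=r_i(v)$. The product $B_{i+1}(u)B_{i+1}(v)$ vanishes unless $z=u$, $z=v$ or $z\notin\Gamma(u)\cup\Gamma(v)$. In the first two cases we use $p_{i+1}\le2p_i$, which follows from (5) and Lemma 3.4. In the third we use (3) and (5). This gives

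$$\mathbf E\,C_{i+1}(e)\le p_i(u)p_i(v)\bigl(2(r'-2)+2(r-2)+(r-2)(r'-2)\bigr)\le p_i(u)p_i(v)\,rr'=C_i(e).$$

*Marked edges $e=uv$ with $v$ dense.* If $u\in J_i$, use the claim for $B(v)$. If $u$ is closed and not in $J_i$, then $C(e)$ stays 0. Suppose that $u$ is open. Since $v\in\Gamma(u)$, the vertex $v$ has not yet been a pivot. So if $z=u$, then $v\notin J_{i+1}$ and $B_{i+1}(v)\le2/D_v$. Hence $C_{i+1}(e)\le2B_{i+1}(u)/D_v$ for every move, and the claim follows from that for $B(u)$. □

We next estimate the initial potential. In a *random sample*, each vertex $u$ lies in $R$ independently with probability $1/b_u$. The variables $X_u=b_u[u\in R]$ are then independent and have mean 1.

**Lemma 3.7** *For each $v$ there is an explicit multilinear polynomial $F_v$ in the variables $X_u$, of degree at most 3, such that $\Psi_0(v)\ge F_v$ for every sample, and $\mathbf E\,F_v\ge h(m(v))/D_v$ for a random sample.*

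*Proof.* For $u\in R$ we have $B_0(u)=X_uT_u$. So a marked edge $uw$ with $u\prec w$ satisfies

$$C_0(uw)=\begin{cases}X_uX_wT_u/b_w&\text{if it is heavy and $w$ is sparse},\\ X_uX_wT_uT_w&\text{otherwise.}\end{cases}\tag{7}$$

If the edge is cheap, then also

$$T_u\le\frac1{L_u^2D_w}.\tag{8}$$

Write $D=D_v$ and $S=\sum_{u\in N(v)}X_u$.

*Case 1: $v$ is dense.* We have $A_0(v)=2/D-\sum_{u\in\Gamma(v)}X_u/D^2$. If $v$ is the loser of a marked edge $uv$, then this edge is cheap and $u\notin\Gamma(v)$. By (7) and (8), $C_0(uv)\le X_u/D^2$. So we can take

$$F_v=\frac2D-\frac{1+S}{D^2}.$$

Its mean is $1/D=h(m(v))/D$.

*Case 2: $v$ is sparse.* Write $L=L_v$, $\ell=\ell_v$ and $b=b_v$. Every polynomial below has the factor $X_v$, so in checking $\Psi_0(v)\ge F_v$ we may assume $v\in R$.

Bernoulli's inequality and (2) give $\rho_v^{\,r_0(v)}\ge1-1/L$. Also $\sigma_0(v)\le\eta(S+2D/L)$. Put $M=D+2D/L$. From $1/y\ge(2M-y)/M^2$ for $y>0$ we obtain

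$$A_0(v)\ge\Bigl(1-\frac1L\Bigr)\ell\,X_v\,\frac{M+D-S}{M^2}=:P_0.$$

Since $\mathbf E\,S\le D$ and $\ell\le L$,

$$\mathbf E\,P_0\ge\frac{1-1/L}{1+2/L}\cdot\frac\ell D\ge\frac{\ell-3}{D}.$$

The marked edges with loser $v$ fall into three groups. We use the identity

$$Q_v/b=D/L^8.\tag{9}$$

(i) *Cheap edges $uv$ with $u\prec v$.* Here $b_u\le b$ and $D_u\ge D$, so $L_u^8e^{-L_u}\le L^8e^{-L}$. The function $y^8e^{-y}$ is strictly decreasing for $y\ge56$, so $L_u\ge L$. By (8), $T_uT_v\le1/D^2$. Cheap edges are not heavy, so by (7) this group contributes at most

$$P_1=X_vS/D^2,\qquad\text{with }\ \mathbf E\,P_1\le1/D.$$

In the other two groups the edge $vu$ has $v\prec u$ and is not cheap. Thus $D_u>D/L^4$.

(ii) *Heavy edges $vu$.* If $u$ is sparse, then $1/b_u\le1/b$. If $u$ is dense, then $T_u\le2L^4/D\le1/b$, because $D/(bL^4)=e^\ell\ge2$. In both cases (7) gives $C_0(vu)\le X_vX_uT_v/b$.

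Let $H$ be the set of all $u\succ v$ such that $vu$ is a heavy edge of $G$. It does not depend on $R$, and $|H|\le2Q_v/\kappa_v$. This group contributes at most

$$P_2=\frac{T_v}{b}X_v\sum_{u\in H}X_u,\qquad\text{with }\ \mathbf E\,P_2\le\frac{2T_vQ_v}{\kappa_vb}=\frac{2}{L^3D}\le\frac1D.$$

(iii) *The remaining marked edges $vu$.* We claim that $T_u\le L^6/D$. If $u$ is dense, or if $u$ is sparse and $L_u\le L$, this follows from $D_u>D/L^4$. Otherwise $L_u>L$ and $b_u\ge b$, so

$$T_u=L_u^{10}e^{-L_u}/b_u\le L^{10}e^{-L}/b=T_v\le L^6/D.$$

By (7), $C_0(vu)\le X_vX_uL^8/D^2$. The edge has a witness $w$, and $X_w=b_w\ge b$. So this group contributes at most

$$P_3=\frac{L^8}{D^2b}\,X_v\sum_{u\in N(v)}\ \sum_{w\in N(u)\cap N(v)}X_uX_w.$$

By (9), $\mathbf E\,P_3=2t(v)L^8/(D^2b)\le1/D$.

Take $F_v=P_0-P_1-P_2-P_3$. Its mean is at least $(\ell-6)/D$. We have $\ell-6\ge1$ by (2), and $\ell-6\ge L-14\ln(1+L)$ because $2\ln L\ge6$. Hence $\ell-6\ge h(m(v))$. □

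### 3.4 The greedy and the random version

Let $F=\sum_vW(v)F_v$ and $\Phi_i=\sum_vW(v)\Psi_i(v)$. We call *GTMIN* the version of *TMIN* that makes its choices as follows.

1. It fixes the variables $X_u\in\{0,b_u\}$ of the sparse vertices one at a time. Each time it maximizes the conditional mean of $F$, which is computed by substituting 1 for the variables not yet fixed.
2. While a sparse vertex is open, it takes a move maximizing $\Phi_{i+1}$.
3. After that, it maximizes $\Phi_{i+1}$ among the moves that close an open vertex.

*Proof of Theorem 3.3.* (a) Rule 1 never lowers the conditional mean of $F$. So by Lemma 3.7, $\Phi_0$ is at least the sum (1). By Lemma 3.6, a move chosen by rule 2 does not lower $\Phi$.

Once all sparse vertices are closed, a move that closes no open vertex leaves $\Phi$ unchanged. The other moves have positive total probability, so by Lemma 3.6 one of them does not lower $\Phi$. Hence rule 3 does not lower $\Phi$ either.

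By Lemma 3.4 and $T_v\le1$, rule 2 is used at most $n^4$ times. Rule 3 is used at most $n$ times. Each iteration compares at most $2n+1$ moves, and $F$ and $\Phi$ are explicit expressions of polynomial size. So *GTMIN* stops after polynomially many operations. By (6), its output satisfies $W(I)\ge\Phi_0$.

(b) Run *TMIN* with a random sample and random moves. This does not use $W$. All sparse vertices are closed after $n^4$ iterations, and an open dense vertex is closed with probability at least $\eta$ in each iteration. So the algorithm stops almost surely.

Keep $\Psi_i(v)$ constant after termination. By Lemmas 3.4 and 3.6 it is a bounded submartingale. Bounded convergence, (6) and Lemma 3.7 give

$$\Pr[v\in I]\ge\mathbf E\,\Psi_0(v)\ge h(m(v))/D_v.\qquad\square$$

### 3.5 The bound with weighted neighborhoods

The second bound in Theorem 3.1 can also be strengthened term by term. For a positive integer valued function $s$ on $V$, put

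$$m_s(v)=\frac{s(N^+(v))^2}{\sum_{u\in N^+(v)}s(u)\,s(N^+(u)\cap N^+(v))}.$$

**Corollary 3.8** *For every weighted graph and every such $s$, an independent set of weight at least*

$$\sum_{v\in V}\frac{W(v)\,s(v)}{s(N^+(v))}\,h(m_s(v))$$

*can be found with a number of real operations polynomial in $s(V)$. In particular, for positive integer weights,*

$$\alpha(G)\ge\sum_{v\in V}\frac{W(v)^2}{W(N^+(v))}\,h(m_W(v)).$$

*Proof.* Replace each $v$ by a clique of $s(v)$ copies, each of weight $W(v)$, and join all copies of adjacent vertices. A copy of $v$ has a closed neighborhood of size $s(N^+(v))$, and its value of $m$ is $m_s(v)$. An independent set of the new graph projects to an independent set of $G$ of the same weight. Apply Theorem 3.3(a), and take $s=W$ for the last statement. □

## 4 Limits of the bound

The remaining gap is the same factor 2 that separates the known bounds for triangle-free graphs; compare [9].

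**Proposition 4.1** *Let $g:[1,\infty)\to(0,\infty)$ be nondecreasing. Suppose that $\alpha(G)\ge\sum_vg(m(v))/(d(v)+1)$ for every graph with unit weights. Then:*

*(a) $g(1)\le1$, and $g(m)\le(2+o(1))\ln m$ as $m\to\infty$.*

*(b) If $g(m)\ge\gamma\ln m$ for a constant $\gamma>0$ and all large $m$, then $R(3,k)\le(1/\gamma+o(1))k^2/\ln k$.*

*Proof.* A clique gives $g(1)\le1$. In a triangle-free graph, $m(v)\ge D_v/3$ for every $v$. Bollobás [4] showed that for all large $d$ there are triangle-free $d$-regular graphs with $\alpha(G)/n\le(2+o(1))\ln d/d$. Taking $d=\lceil3m\rceil$ proves (a).

For (b), let $G$ be triangle-free with $\alpha(G)<k$. Its neighborhoods are independent, so $D_v\le k$ for all $v$. A vertex with $D_v\ge k/\ln^2k$ contributes at least $(\gamma-o(1))\ln k/k$ to the sum. Any other vertex contributes at least $g(1)\ln^2k/k$, which is larger for large $k$. Hence $k>n(\gamma-o(1))\ln k/k$. □

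Thus $h(1)$ is optimal, and the growth of $h$ is optimal up to a factor $2+o(1)$. Any leading constant $\gamma>1$ would improve the constant in Shearer's bound $R(3,k)\le(1+o(1))k^2/\ln k$ [15].
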